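\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Improved Rates for Two-Stage Group Testing with Five or More Defectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless group testing in which exactly $s$ defectives among $t$ items must be identified without error in two stages. Tests are counted in the worst case, with $s$ fixed and $t\to\infty$. The best earlier algorithms leave a bounded number of candidate sets after the first stage. We allow polynomially many and separate them by pooled tests. This raises the lower bound on the rate for every $s\ge5$, and by at least $35\%$ for $5\le s\le10$. Five defectives are found with $(5.105+o(1))\log_2t$ tests, where the previous constant was $6.91$ and the counting bound is $5$. For large $s$ the coefficient of $\ln t$ drops from $es-O(1)$ to $e(s-1.61\sqrt s)$, so its leading term is unchanged. The constructions are probabilistic.
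\end{abstract}

\section{Introduction}

In group testing, which goes back to Dorfman~\cite{dorfman}, a set of $t$ items contains an unknown subset of defectives. A test is applied to a pool of items and tells whether the pool contains a defective. We assume that there are exactly $s$ defectives, that all answers are correct, and that the defective set must always be recovered exactly.

A \emph{two-stage} algorithm runs one batch of tests, looks at the answers, and then runs a second batch. Let $N_2(t,s)$ be the least number of tests that such an algorithm needs in the worst case. We are interested in the \emph{rate}
$$
R_2(s)=\varliminf_{t\to\infty}\frac{\log t}{N_2(t,s)},
$$
where $\log$ is the binary logarithm. Counting the possible answers gives $R_2(s)\le1/s$.

\subsection{Previous results}

General background can be found in~\cite{duhwang}. With one stage the rate is only $O(\log s/s^2)$~\cite{dr82,ruszinko,dvps}. Two stages give a rate of order $1/s$, by means of selectors~\cite{dgv} or of disjunctive list-decoding codes~\cite{dr83}. In a list-decoding code of strength $k$, the union of any $k$ columns covers a bounded number of other columns. As the list size grows, the random coding bound of~\cite{dvps} for these codes tends to
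$$
\lambda(k)=\log\left(1+\frac{(k-1)^{k-1}}{k^k}\right),
$$
and hence $R_2(s)\ge\lambda(s)$.

Our starting point is the paper of Vorobyev~\cite{v19}. It proves $R_2(2)=1/2$ and gives a general lower bound on $R_2(s)$, which to our knowledge is still the best one for $s\ge5$. For $s\ge3$ that bound is at most
\begin{equation}\label{eq:old}
\lambda(s-1)<\frac{\log e}{e(s-2)},
\end{equation}
as its term $k=s-1$ shows, and the values tabulated in~\cite{v19} are $\lambda(s-1)$.

All these algorithms end by testing a bounded number of items individually. Pooled second stages have been used for $s=2$, for example in~\cite{toolbox}. The work closest to ours is~\cite{v20}. There the first stage leaves a sparse family of polynomially many candidate sets, and three defectives are found at rate $1/3$, but in five stages. Search in an arbitrary family of candidate sets is studied in~\cite{gls,v22,debonis}.

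We borrow several ideas. The hypergraph language and the constant-weight ensemble are those of~\cite{v19}. That paper also uses, for partial recovery, a bounded set of items that contains more than half of every candidate set. Merging the items of a candidate set into a single item appears in~\cite{v20}. We select our bounded set by a form of the deletion method of R\"odl and Ruci\'nski~\cite{rr,jr}. The second stage relies on random coding estimates of the kind used for separable matrices~\cite{gpv}, and on the Lov\'asz local lemma.

\subsection{Outline}

Section~\ref{sec:pre} describes the algorithm and states one lemma for each stage. Theorem~\ref{th:five} in Section~\ref{sec:five} gives $R_2(5)>0.195$, compared with the earlier $0.145$ and the upper bound $0.2$. Theorem~\ref{th:main} in Section~\ref{sec:gen} is a bound for general $s$, and Table~\ref{tab:comp} compares it with~\cite{v19}. Theorem~\ref{th:large} in Section~\ref{sec:large} shows that
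$$
R_2(s)\ge\frac{\log e}{e(s-\sqrt s+1/2)}\qquad\text{for all } s\ge5,
$$
and that $\sqrt s$ can be replaced by $1.61\sqrt s$ when $s$ is large. Together these results improve on~\cite{v19} for every $s\ge5$. Section~\ref{sec:concl} lists what remains open. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

The items form the set $[t]=\{1,\dots,t\}$, and $h$ is the binary entropy function. A batch of $N$ tests is a binary $N\times t$ matrix $X$, whose column $x(v)$ marks the pools containing the item $v$. A defective set $S$ produces the outcome $r(X,S)=\bigvee_{v\in S}x(v)$. A vector $y$ \emph{covers} $v$ if $x(v)\vee y=y$. As in~\cite{v19}, the edges of the hypergraph $H(X,s,y)$ are the $s$-sets $S\subset[t]$ with $r(X,S)=y$.

We shall single out a set $T\subset[t]$, called the \emph{kernel}. An edge $S$ is a \emph{$j$-edge} if $|S\setminus T|=j$. For $1\le i\le j$, two $j$-edges $S,S'$ form a \emph{$(j,i)$-pair} if
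$$
S\cap T=S'\cap T,\qquad |S\setminus S'|=i.
$$
The \emph{support} of this pair is $(S\cup S')\setminus T$. It consists of $j+i$ items, all covered by $y$. A matrix $Z$ with columns indexed by $[t]\setminus T$ \emph{resolves} the pair if $r(Z,S\setminus T)\ne r(Z,S'\setminus T)$. The algorithm has three steps.
\begin{enumerate}
\item Run the tests of $X$ and obtain the outcome $y$.
\item Choose a kernel $T$ of bounded size for $H(X,s,y)$, and a matrix $Z$ that resolves all pairs.
\item In one batch, test each item of $T$ individually and run the tests of $Z$.
\end{enumerate}
The individual tests reveal the intersection of the defective set with $T$. Two distinct edges with the same intersection form a pair, so $Z$ tells them apart. Hence the algorithm is correct.

The reason for the gain is that the hardest outcomes come from edges that share most of their vertices. Once the shared vertices are placed in $T$, they no longer hide the few remaining defectives from $Z$.

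Both stages are analysed with the polynomial
$$
\psi_{j,i}(z,z')=(1+z)^{j-i}(1+z')^{2i}-2(1+z')^i+1,
$$
where $j\ge1$, $0\le i\le j$ and $z,z'>0$. Take $j-i$ common bits and two groups of $i$ bits. Give an assignment of these bits a factor $z$ for each common one and a factor $z'$ for each one in a group. Then $\psi_{j,i}$ is the total weight of the assignments in which each group, together with the common bits, contains a one. So $\psi_{j,i}>0$. Also, $\psi_{j,i}\le1$ if and only if $(1+z)^{j-i}(1+z')^i\le2$. We have $\psi_{j,i}=1$ at the point
\begin{equation}\label{eq:point}
z=2^{1/(j+i)}-1,\qquad z'=2^{2/(j+i)}-1,
\end{equation}
and for these $z,z'$ we put
$$
\eta_{j,i}=-\frac{(j-i)\log z+2i\log z'}{j+i}.
$$

\subsection{The first stage}

For $1\le j\le s$ let
$$
\gamma_j=\min_{0<z\le2^{1/j}-1}\bigl((s-j)\log(1+z)-\log z\bigr).
$$
The minimum is attained at $z_j=\min\{2^{1/j}-1,\,1/(s-j-1)\}$, where the second entry is omitted if $j\ge s-1$. Put
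$$
\Gamma=\max_{1\le i<s}\min\{\gamma_i,\eta_{s,i}\}.
$$
Call parameters $0<w<1$ and $a>0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
a\,(h(w)-w\Gamma)>1.
\end{equation}
The first stage will have about $a\log t$ tests and columns of relative weight $w$. Define
\begin{align*}
\beta(z,q)&=1-a\bigl(h(w)+w\log z-q\log(1+z)\bigr),\\
b_j&=\beta(z_j,(s-j)w)=1-a\,(h(w)-w\gamma_j).
\end{align*}

\begin{lemma}\label{lem:first}
Fix $s\ge2$, admissible $w,a$, a number $\eps>0$, and a finite set $\mathcal Z$ of positive numbers containing $z_1,\dots,z_s$. There is a constant $L$ such that, for all large $t$, some matrix $X$ with $N=\lceil a\log t\rceil$ rows has the following property. Let $y$ be any vector, let $qN$ be its weight, and put $\delta_j=\max\{0,q-(s-j)w\}$. Then $H(X,s,y)$ has a kernel $T$ with $|T|\le L$ such that:
\begin{enumerate}
\item For each $z\in\mathcal Z$, the vector $y$ covers at most $t^{\beta(z,q)+\eps}$ items outside $T$.
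\item For $1\le j\le s$, $0\le i\le j$ and $z\in\mathcal Z$ with $z\le2^{1/j}-1$, the number of $(j,i)$-pairs (of $j$-edges, if $i=0$) is at most $t^{\mu+\eps}$, where
$$
\mu=(j+i)\beta(z,(s-j)w)+a\delta_j\log\psi_{j,i}(z,z).
$$
In particular, it is at most $t^{(j+i)b_j+\eps}$.
\item Every connected component of the hypergraph formed by the $s$-edges has at most $L$ vertices.
\end{enumerate}
\end{lemma}

\subsection{The second stage}

For $0<p<1$ and $1\le i\le j$ define
\begin{multline}\label{eq:F}
F_{j,i}(p)=\sup_{z,z'>0}\bigl[(j+i)h(p)+(j-i)p\log z\\
+2ip\log z'-\log(1+\psi_{j,i}(z,z'))\bigr].
\end{multline}
The point~\eqref{eq:point} and the point $z=z'=p/(1-p)$ give, respectively,
\begin{align}
F_{j,i}(p)&\ge(j+i)(h(p)-p\eta_{j,i})-1,\label{eq:F1}\\
F_{j,i}(p)&\ge-\log\bigl(1-2(1-p)^j(1-(1-p)^i)\bigr).\label{eq:F2}
\end{align}
By~\eqref{eq:F2}, $F_{j,i}(p)$ is always positive.

\begin{lemma}\label{lem:second}
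Fix $s$, $0<p<1$, $c>0$ and numbers $D_{j,i}<cF_{j,i}(p)$ for $1\le i\le j\le s$. Let $t$ be large in terms of these constants. Suppose that, for all $j$ and $i$, each item lies in the support of at most $t^{D_{j,i}}$ of the $(j,i)$-pairs. Then some matrix with $\lceil c\log t\rceil$ rows resolves all pairs.
\end{lemma}

\section{Algorithm for 5 defectives}\label{sec:five}

For $s=5$ we use one of two second stages, depending on the number of positive tests in the first.

\begin{theorem}\label{th:five}
$R_2(5)\ge1/5.105>0.1958$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:five}]
To four decimals, $\gamma_1,\dots,\gamma_5$ are
$$
3.2451,\quad 2.7716,\quad 2.6105,\quad 2.6520,\quad 2.7495,
$$
while $\eta_{5,1}=2.6677$ and $\eta_{5,2}=2.6508$. Thus $\Gamma=\eta_{5,1}$. Take $w=0.127$ and $a=4.755$. Then $h(w)=0.54915\ldots$, the left side of~\eqref{eq:adm} exceeds $1.0002$, and
\begin{gather*}
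b_1<0.3485,\qquad b_2<0.0625,\\
b_3,b_4<-0.009,\qquad b_5<0.0492.
\end{gather*}
Apply Lemma~\ref{lem:first} with $\eps=10^{-4}$ and with $1/4,3/8\in\mathcal Z$. For every outcome there are no $3$-edges and no $4$-edges. The numbers of $1$-edges and $5$-edges are at most $t^{0.349}$ and $t^{0.247}$. It suffices to resolve all pairs with $0.35\log t+O(1)$ tests.

\emph{Case 1: $q\ge0.475$.} Here $\delta_2\ge0.094$. For $j=2$, $i=0$ and $z=1/4$, property~2 has
$$
\mu\le2\beta(1/4,0.381)+0.094\,a\log(9/16)<-0.01,
$$
so there are no $2$-edges either.

Call the vertex set of a component of $5$-edges a \emph{block}. An item outside $T$ that lies in a $1$-edge but in no $5$-edge forms a block by itself. The blocks are disjoint, each has at most $L$ items, and for large $t$ there are fewer than $t^{0.35}$ of them. Assign distinct binary words of length $\lceil0.35\log t\rceil$ to the blocks, and use the word of a block as the column of all its items. Number the items inside each block, and add $L$ tests, the $l$th of which contains the $l$th item of every block that has one.

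For every edge $S\not\subset T$, the set $S\setminus T$ lies in one block. The first group of tests identifies this block, and the last $L$ tests identify $S\setminus T$ inside it.

\emph{Case 2: $q<0.475$.} We use Lemma~\ref{lem:second} with $p=1/4$, $c=0.35$ and the following values.
\begin{center}
\begin{tabular}{c|cccc}
$(j,i)$ & $(1,1)$ & $(2,1)$ & $(2,2)$ & $(5,5)$\\
\hline
$D_{j,i}$ & 0.282 & 0.188 & 0.251 & 0.248\\
$F_{j,i}(1/4)\ge$ & 0.811 & 0.564 & 0.973 & 0.731
\end{tabular}
\end{center}
A $(1,1)$-pair through a given item is determined by a subset of $T$ and one more covered item. Since $\beta(3/8,q)<0.2811$, property~1 justifies $D_{1,1}$. The values $D_{2,1}$ and $D_{2,2}$ exceed $3b_2+\eps$ and $4b_2+\eps$, so they are justified by property~2. By property~3, an item lies in a bounded number of $5$-edges, which justifies $D_{5,5}$. For $i<5$ both edges of a $(5,i)$-pair are in the same component, so any $D_{5,i}>0$ will do. No other pairs exist.

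The bounds on $F_{2,1}$ and $F_{2,2}$ come from~\eqref{eq:F1}. Those on $F_{1,1}$ and $F_{5,5}$ come from~\eqref{eq:F} with $z'=1/\sqrt3$ and $z'=1/4$. In every column $D_{j,i}<0.35F_{j,i}(1/4)$, so Lemma~\ref{lem:second} applies.

In both cases the total number of tests is at most $(4.755+0.35)\log t+O(1)$.
\end{proof}

\section{Algorithm for $s$ defectives}\label{sec:gen}

For general $s$ we treat all outcomes in the same way. A heavier outcome covers more items, but the bound on the number of pairs becomes smaller. The following weights balance these two effects. Put $\theta_{1,1}=1$, and for the other $1\le i\le j<s$ put
$$
\theta_{j,i}=\frac{-\log\psi_{j,i}(z_j,z_j)}{(j+i-1)\log(1+z_j)-\log\psi_{j,i}(z_j,z_j)}.
$$
These numbers lie in $[0,1]$, because $\psi_{j,i}(z_j,z_j)\le1$.

\begin{theorem}\label{th:main}
Let $s\ge2$, let $w,a$ be admissible, and let $0<p<1$. Put $c_s=sb_s/F_{s,s}(p)$ and
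$$
c_j=\max_{1\le i\le j}\frac{(j+i-\theta_{j,i})\,b_j}{F_{j,i}(p)},\qquad 1\le j<s.
$$
Then
$$
R_2(s)\ge\frac1{a+\max\{0,c_1,\dots,c_s\}}.
$$
\end{theorem}

If all $b_j$ are negative, every edge lies inside the kernel, and we get an algorithm of the type used in~\cite{v19}. The improvement comes from letting some $b_j$ be positive.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $c>\max\{0,c_1,\dots,c_s\}$, and take $X$ from Lemma~\ref{lem:first} with a small $\eps$. Fix an outcome $y$, its kernel $T$ and an item $v\notin T$. Let $\Delta_{j,i}$ be the number of $(j,i)$-pairs whose support contains $v$. The constants implied below do not depend on $t$, $y$ or $v$.

A $(1,1)$-pair through $v$ is determined by its edge that does not contain $v$. Hence $\Delta_{1,1}\le t^{b_1+\eps}$.

Let $2\le j<s$. A given set is the support of $O(1)$ pairs, and $\beta(z_j,q)\le b_j+a\delta_j\log(1+z_j)$. So property~1 gives
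$$
\Delta_{j,i}=O\bigl(t^{(j+i-1)(b_j+a\delta_j\log(1+z_j)+\eps)}\bigr).
$$
Property~2 gives
$$
\Delta_{j,i}\le t^{(j+i)b_j+a\delta_j\log\psi_{j,i}(z_j,z_j)+\eps}.
$$
Raise these bounds to the powers $\theta_{j,i}$ and $1-\theta_{j,i}$ and multiply them. The terms with $\delta_j$ cancel, and we obtain
$$
\Delta_{j,i}=O\bigl(t^{(j+i-\theta_{j,i})b_j+2s\eps}\bigr).
$$

Finally, property~3 gives $\Delta_{s,i}=O(1)$ for $i<s$. Together with the bound on the number of $s$-edges, it also gives $\Delta_{s,s}=O(t^{sb_s+\eps})$.

For small $\eps$, the exponent obtained for each $\Delta_{j,i}$ is less than $cF_{j,i}(p)$. By Lemma~\ref{lem:second}, $N_2(t,s)\le(a+c)\log t+O(1)$. Letting $c$ decrease to $\max\{0,c_1,\dots,c_s\}$ completes the proof.
\end{proof}

Table~\ref{tab:comp} shows the resulting rates. The entry for $s=5$ is Theorem~\ref{th:five}. The others follow from Theorem~\ref{th:main} with the parameters in Table~\ref{tab:par}. There the $c_j$ are bounded using~\eqref{eq:F1} when $i=1<j$ and~\eqref{eq:F2} otherwise. Every $c_j$ that is not displayed is negative, because $\gamma_j\le\Gamma$.

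\begin{table}[htbp]
\renewcommand{\arraystretch}{1.2}
\caption{Lower bounds on $R_2(s)$ and the counting bound}
\label{tab:comp}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|cccccc|}
\hline
$s$ & 5 & 6 & 7 & 8 & 9 & 10\\
\hline
old, $\lambda(s-1)$ & 0.145 & 0.114 & 0.094 & 0.080 & 0.069 & 0.061\\
new & 0.195 & 0.153 & 0.129 & 0.112 & 0.097 & 0.086\\
$1/s$ & 0.200 & 0.167 & 0.143 & 0.125 & 0.111 & 0.100\\
\hline
\end{tabular}
\end{table}

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.15}
\caption{Parameters for Theorem~\ref{th:main}}
\label{tab:par}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|ccccc|}
\hline
$s$ & 6 & 7 & 8 & 9 & 10\\
\hline
$\Gamma\le$ & 2.9575 & 3.1999 & 3.4080 & 3.5909 & 3.7539\\
$w$ & 0.100 & 0.085 & 0.075 & 0.065 & 0.058\\
$a$ & 5.78 & 6.78 & 7.78 & 8.81 & 9.84\\
$p$ & 0.29 & 0.28 & 0.25 & 0.22 & 0.22\\
\hline
$c_1\le$ & 0.50 & 0.55 & 0.63 & 0.72 & 0.73\\
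$c_2\le$ & 0.73 & 0.94 & 1.14 & 1.34 & 1.41\\
$c_3\le$ & -- & 0.49 & 1.12 & 1.49 & 1.78\\
$c_4\le$ & -- & -- & -- & 0.66 & 1.60\\
$c_s\le$ & 0.67 & 0.90 & 0.91 & 0.86 & 1.07\\
\hline
$1/R_2(s)\le$ & 6.51 & 7.72 & 8.92 & 10.30 & 11.62\\
\hline
\end{tabular}
\end{table}

\section{Large number of defectives}\label{sec:large}

By~\eqref{eq:old}, the bound of~\cite{v19} saves only $O(\log t)$ tests over list-decoding codes, however large $s$ is. The saving given by Theorem~\ref{th:main} is of order $\sqrt s\log t$.

\begin{theorem}\label{th:large}
For every $s\ge5$,
\begin{equation}\label{eq:unif}
R_2(s)\ge\frac{\log e}{e(s-\sqrt s+1/2)}.
\end{equation}
As $s\to\infty$,
\begin{equation}\label{eq:asym}
R_2(s)\ge\frac{\log e}{e\bigl(s-(\sqrt{2e}\ln2-o(1))\sqrt s\bigr)},
\end{equation}
where $\sqrt{2e}\ln2=1.616\ldots$
\end{theorem}

The bound~\eqref{eq:unif} exceeds the right side of~\eqref{eq:old} for all $s\ge7$. For the proof we need an estimate of the cost of the second stage. For real $n\ge3$ put
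$$
\Phi(n,p)=\max_{1\le i\le j<n-1}\frac{(j+i)(n-1-j)}{F_{j,i}(p)}.
$$

\begin{lemma}\label{lem:phi}
For every $n\ge3$,
\begin{equation}\label{eq:phi1}
\Phi\left(n,\frac3{2n}\right)\le\frac{2e\ln2}{27}\,n^3.
\end{equation}
As $n\to\infty$,
\begin{equation}\label{eq:phi2}
\Phi\left(n,\frac{3\ln2}{2n}\right)\le\frac{2+o(1)}{27\ln2}\,n^3.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:large}]
For $5\le s\le10$, inequality~\eqref{eq:unif} follows from Table~\ref{tab:comp}. For larger $s$ we use the following statement.

\begin{proposition}\label{pr:par}
Let $s\ge11$, $n\ge3$ and $0<p<1$. Suppose that $\kappa=s+1/2-n$ is greater than $0.6s$. Then
$$
\frac1{R_2(s)}\le\left(e\kappa+\frac12\right)\ln2+\frac{\Phi(n,p)}\kappa.
$$
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pr:par}]
We first show that
\begin{equation}\label{eq:gamma}
2^{\gamma_j}\le e\max\{s-j-1/2,\ 0.6s\}.
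\end{equation}
Write $s'=s-1/2$. Substitute $z=2^{1/x}-1$, with real $x\ge j$, in the definition of $\gamma_j$. Since $e^u-1\ge ue^{u/2}$ for $u\ge0$,
$$
2^{\gamma_j}\le\frac x{\ln2}\,2^{(s'-j)/x}.
$$
If $j\le(s'-j)\ln2$, the choice $x=(s'-j)\ln2$ gives $e(s'-j)$. Otherwise we take $x=j$ and get $s'g(j/s')$, where $g(u)=u2^{1/u-1}/\ln2$. In this case $j/s'$ lies between $\ln2/(1+\ln2)$ and $1.1$. The function $g$ is convex and is less than $0.6e$ at both endpoints. This proves~\eqref{eq:gamma}.

Next, the inequality $2^{1/x}-1\ge(\ln2)/x$ and the concavity of the logarithm give $\eta_{s,i}\le\log(s/\ln2)$. Hence $\Gamma<\log(e\kappa)$.

Choose $w=1/(1+e\kappa)$ and $a=-1/\log(1-w)$. Then
$$
a\,(h(w)-w\log(e\kappa))=1,
$$
so $w,a$ are admissible and $b_j=aw(\gamma_j-\log(e\kappa))$. We have $aw\le\ln2$. Also $a\le(e\kappa+1/2)\ln2$, because $\ln(1+u)\ge2u/(2+u)$ for $u\ge0$. If $b_j>0$, then~\eqref{eq:gamma} forces $j<n-1$ and
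$$
b_j\le\ln\frac{s-j-1/2}\kappa\le\frac{n-1-j}\kappa.
$$
In particular $b_s\le0$. Since $\theta_{j,i}\ge0$, every $c_j$ is at most $\Phi(n,p)/\kappa$, and Theorem~\ref{th:main} applies.
\end{proof}

Take $n=\frac43\sqrt s$ and $p=3/(2n)$. For $s\ge11$ we have $\kappa\ge0.64s$, and so $2n^3/(27\kappa)\le0.275\sqrt s$. Proposition~\ref{pr:par} and~\eqref{eq:phi1} give
$$
\frac{\log e}{eR_2(s)}\le s+\frac12-\frac43\sqrt s+\frac1{2e}+0.275\sqrt s.
$$
This is at most $s+1/2-\sqrt s$, since $0.058\sqrt{11}>1/(2e)$. So~\eqref{eq:unif} holds.

Now take $n=\alpha\sqrt s$ with a constant $\alpha>0$, and $p=3\ln2/(2n)$. Proposition~\ref{pr:par} and~\eqref{eq:phi2} give
$$
\frac{\log e}{eR_2(s)}\le s-\left(\alpha-\frac{2\alpha^3}{27e\ln^22}-o(1)\right)\sqrt s.
$$
The choice $\alpha=3\sqrt{e/2}\,\ln2$ yields~\eqref{eq:asym}.
\end{proof}

A much larger saving would require better list-decoding codes. Let $t(N,k,L)$ be the largest number of columns of length $N$ such that the union of any $k$ of them covers fewer than $L$ others. Put
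$$
R_{LD}(k)=\sup_L\,\varlimsup_{N\to\infty}\frac{\log t(N,k,L)}N.
$$

\begin{proposition}\label{pr:limit}
There is a constant $C$ such that, for all large $s$,
$$
R_2(s)\le R_{LD}\bigl(s-\lceil C\sqrt{s\log s}\,\rceil\bigr).
$$
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pr:limit}]
Let $j=\lceil C\sqrt{s\log s}\,\rceil$ and $k=s-j$. By~\cite{dr82,ruszinko,dvps}, finding $j$ defectives among $m\ge m_0(j)$ items in one stage takes at least $K\log m$ tests, where $K=\Omega(j^2/\log j)$. Choose $C$ so that $K\ge es$. Then $1/K\le\lambda(k)\le R_{LD}(k)$.

Consider an algorithm with $N$ tests in the first stage and at most $M$ in the second. Suppose that the union of some $k$ first-stage columns covers $m$ others. Adding any $j$ of these $m$ items to the $k$ gives the same first outcome, so one second-stage matrix distinguishes all these choices. Therefore $m\le m_1:=m_0(j)2^{M/K}$.

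Fix $\eps>0$ and an integer $L>k/\eps$. Keep each first-stage column independently with probability $t^{-\eps}/m_1$. The probability that some $k$ columns cover $L$ other kept columns is at most $t^{k-\eps L}=o(1)$. If $t^{1-\eps}/m_1\ge16$, then at least $t^{1-\eps}/(2m_1)$ columns are kept with probability at least $3/4$. So in all cases $t^{1-\eps}/m_1\le\max\{16,2t(N,k,L)\}$ for large $t$, and
$$
(1-\eps)\log t\le(R_{LD}(k)+\eps)N+M/K+O(1).
$$
The right side is at most $(R_{LD}(k)+\eps)(N+M)+O(1)$. Let $t\to\infty$ and then $\eps\to0$.
\end{proof}

Thus, if the random coding bound $R_{LD}(k)\ge\lambda(k)$ is tight, the term of order $\sqrt s$ in Theorem~\ref{th:large} is optimal up to a factor $O(\sqrt{\log s})$.

\section{Conclusion}\label{sec:concl}

Testing a bounded kernel individually and pooling the other items improves the lower bound on the two-stage rate for every $s\ge5$. For five defectives the number of tests is asymptotically within $2.1\%$ of the counting bound.

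We have not determined whether $R_2(5)=1/5$. We also have not improved the leading term $(\log e)/(es)$ of the rate. By Proposition~\ref{pr:limit}, doing so would improve the random coding bound for list-decoding codes as well. Explicit matrices with the rates obtained here would also be of interest.

\appendix

The proofs of Lemmas~\ref{lem:first} and~\ref{lem:second} share one estimate. Take $d$ independent columns, each uniform among the vectors of length $N$ and weight $\lfloor wN\rfloor$. Fix $\zeta_1,\dots,\zeta_d>0$. Suppose that in each row only certain patterns $\omega\in\{0,1\}^d$ are allowed, and let $G_n$ be the sum of $\prod_l\zeta_l^{\omega_l}$ over the patterns allowed in row $n$. Every choice of the columns with all rows allowed contributes $\prod_l\zeta_l^{\lfloor wN\rfloor}$ to the expansion of $\prod_nG_n$. Hence the probability that all rows are allowed is at most
\begin{equation}\label{eq:gf}
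2^{o(N)}\prod_{l=1}^d2^{-N(h(w)+w\log\zeta_l)}\prod_{n=1}^NG_n,
\end{equation}
where the term $o(N)$ does not depend on the allowed patterns.

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Choose the columns of $X$ independently and uniformly among the vectors of weight $\lfloor wN\rfloor$. Put $\sigma=a(h(w)-w\Gamma)-1>0$. We may assume that $\eps<\sigma$. Fix an integer $m$ with
$$
\eps m>a,\qquad (m-1)\sigma/2>s+a,
$$
and let $L=2sm$. There are at most $2t^a$ vectors $y$. So it suffices to show that a fixed $y$ has no suitable kernel with probability $o(t^{-a})$. All error terms below are uniform in $y$.

\emph{Step 1: expected numbers.} Fix a vector $u$ of weight $|u|\le(s-j)wN$. Take $j-i$ common random columns and two groups of $i$ random columns. Let $P$ be the probability that, for each group, the union of $u$, the common columns and this group equals $y$. Then $P=0$ unless $u\vee y=y$, and in that case $|y|-|u|\ge\delta_jN$.

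Apply~\eqref{eq:gf} with $z$ for the common columns and $z'$ for the others. Rows with $y_n=0$ have $G_n=1$. Rows with $u_n=1$ have $G_n=(1+z)^{j-i}(1+z')^{2i}$. The other $|y|-|u|$ rows have $G_n=\psi_{j,i}(z,z')$. Therefore, if $\psi_{j,i}(z,z')\le1$,
\begin{multline}\label{eq:P}
\log_t(t^{j+i}P)\le(j-i)\beta(z,(s-j)w)\\
+2i\beta(z',(s-j)w)+a\delta_j\log\psi_{j,i}(z,z')+o(1).
\end{multline}
In the same way, $y$ covers a random column with probability at most $t^{\beta(z,q)-1+o(1)}$.

Now fix any $T$ with $|T|\le L$ and condition on its columns. Use~\eqref{eq:P} with $z'=z$ and $u=r(X,U)$, for each of the $O(1)$ sets $U\subset T$ of size $s-j$. We find that each count in properties~1 and~2 has conditional expectation at most its stated bound, with $o(1)$ in place of $\eps$.

\emph{Step 2: heavy sets.} Let $A\subset[t]$ have $s-i$ items, where $1\le i<s$. Let $\pi(A)$ be the probability that the union of $r(X,A)$ with $i$ new random columns equals $y$. This is a function of the columns of $A$. Call $A$ \emph{heavy} if $t^i\pi(A)>t^{-\sigma/2}$.

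If $\gamma_i\le\Gamma$, then $b_i\le-\sigma$. Apply~\eqref{eq:P} with $i$ common columns, empty groups and $z=z_i$. It gives $t^i\pi(A)\le t^{ib_i+o(1)}$, so for large $t$ no set of size $s-i$ is heavy.

Otherwise $\eta_{s,i}\le\Gamma$. The expectation $\mathbb E\,\pi(A)^2$ is the probability $P$ for $j=s$ and $u=0$. At the point~\eqref{eq:point}, inequality~\eqref{eq:P} gives
$$
t^{s+i}\,\mathbb E\,\pi(A)^2\le t^{-(s+i)\sigma+o(1)}.
$$
By Markov's inequality, the expected number of heavy sets of size $s-i$ is at most $t^{s-i}\,t^{2i+\sigma}\,\mathbb E\,\pi(A)^2\le t^{-\sigma+o(1)}$. For the heavy sets disjoint from a fixed $T$, this bound also holds conditionally on the columns of $T$.

\emph{Step 3: the kernel.} We add one requirement to properties~1 and~2: at most $t^{-\sigma+\eps}$ heavy sets, that is, none, are disjoint from $T$. There are now finitely many requirements. Requirement number $\nu$ says that there are at most $t^{\mu_\nu+\eps}$ objects of a certain kind. The items of an object outside $T$ form a set $B$ with $1\le|B|\le2s$. Let $n_\nu(T,B)$ be the number of objects of kind $\nu$ with a given $B$, and put
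$$
W(T,B)=\sum_\nu t^{-\mu_\nu}n_\nu(T,B).
$$
This quantity depends only on the columns of $T\cup B$. By Steps~1 and~2, for $|T|\le L$ the expectation of $\sum_BW(T,B)$, given the columns of $T$, is at most $t^{o(1)}$. Consider
$$
\Sigma=\sum_{B_1,\dots,B_m}\ \prod_{l=1}^mW(B_1\cup\dots\cup B_{l-1},B_l),
$$
where the sum runs over sequences of disjoint nonempty sets of size at most $2s$. Taking conditional expectations of the sums over $B_m,B_{m-1},\dots,B_1$ in turn, we get $\mathbb E\,\Sigma\le t^{o(1)}$.

If $\sum_BW(T,B)>t^\eps$ for every $T$ with $|T|\le L$, then $\Sigma>t^{\eps m}$. This event has probability at most $t^{-\eps m+o(1)}=o(t^{-a})$. Outside it, some $T$ with $|T|\le L$ has $\sum_BW(T,B)\le t^\eps$, and this $T$ meets all the requirements.

\emph{Step 4: components.} Call a sequence of edges $S_1,\dots,S_m$ a \emph{chain} if, for every $l\ge2$, the set
$$
A_l=S_l\cap(S_1\cup\dots\cup S_{l-1})
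$$
is nonempty, is different from $S_l$, and is not heavy. Given $S_1,\dots,S_{l-1}$ and their columns, there are at most $2^{sm}$ choices of $A_l$. Each of them has in expectation at most $t^{-\sigma/2}$ completions to an edge by new items. So the expected number of chains is at most
$$
t^s\bigl(2^{sm}t^{-\sigma/2}\bigr)^{m-1}=o(t^{-a}).
$$

Suppose that there is no chain, and let $T$ be the kernel from Step~3. Assume that a component of $s$-edges has more than $sm$ vertices. By connectivity, we can choose $m$ of its edges in turn so that each one after the first meets the union of its predecessors without being contained in it. The sets $A_l$ are disjoint from $T$, so none of them is heavy. We have obtained a chain, a contradiction. This proves property~3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Put $M=\lceil c\log t\rceil$. Choose the columns of $Z$ independently and uniformly among the vectors of length $M$ and weight $\lfloor pM\rfloor$. A $(j,i)$-pair is unresolved when, in every row, its two unions are both $0$ or both $1$. These patterns have total weight $1+\psi_{j,i}(z,z')$. Apply~\eqref{eq:gf} with $M,p$ in place of $N,w$, and with $z,z'$ that nearly attain the supremum in~\eqref{eq:F}. It shows that, for large $t$, the pair is unresolved with probability at most $t^{-D_{j,i}-\tau}$, where $\tau>0$ is a constant.

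This event depends only on the columns of the support, which has at most $2s$ items. The pairs whose supports meet a given support have failure probabilities summing to at most $2s\cdot s^2t^{-\tau}$. For large $t$ this is at most $1/4$.

The local lemma~\cite[Lemma~5.1.1]{as} states that all events $E$ of a finite family can be avoided if there are $x_E\in[0,1)$ with $\Pr(E)\le x_E\prod_{E'}(1-x_{E'})$, where $E'$ runs over the neighbours of $E$ in a dependency graph. We take $x_E=2\Pr(E)$. Every such product is then at least $1/2$, so the condition holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
Let $1\le i\le j<n-1$. By~\eqref{eq:F2},
\begin{equation}\label{eq:F3}
F_{j,i}(p)\ge\frac2{\ln2}(1-p)^j\bigl(1-(1-p)^i\bigr).
\end{equation}

First let $p=3/(2n)\le1/2$. Then $p(j+2)\le2$. For $i\ge2$ this gives
$$
\frac{j+i}{1-(1-p)^i}\le\frac{2j}{p(2-p)}\le\frac{j+1}p,
$$
and for $i=1$ the two outer expressions are equal. Since $-\ln(1-p)\le p+p^2/(2-2p)$, it also gives $(1-p)^j\ge e^{-p(j+1)}$. With $x=j+1$, the ratio in the definition of $\Phi$ is therefore at most
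$$
\frac{\ln2}{2p}\,x(n-x)e^{px}.
$$
This function of $x\in(0,n)$ is log-concave and is stationary at $x=2n/3$. Its value there is the right side of~\eqref{eq:phi1}.

Now let $p=3\ln2/(2n)$ and $n\to\infty$. By~\eqref{eq:F3}, $F_{j,i}(p)=\Omega(i/n)$, so the ratio is $O(jn^2/i)$. Hence there is a constant $\tau>0$ such that the ratio is at most $2n^3/(27\ln2)$ whenever $j\le\tau ni$. In the remaining cases $j>\tau n$ and $i<1/\tau$, and the error terms below are uniform in this range.

Put $x=3j/(2n)<3/2$ and $\rho=1-2^{-x}$. Then $\rho$ is bounded away from $0$, and $(1-p)^{j-i}=1-\rho+o(1)$. In~\eqref{eq:F} take $z=p/(1-p)$ and $z'=p/\rho$. We have
\begin{align*}
h(p)+p\log z&=\log(1+z),\\
h(p)+p\log z'&=p\log(e/\rho)+o(p),
\end{align*}
and
\begin{multline*}
\frac{1+\psi_{j,i}(z,z')}{(1+z)^{j-i}}=(1+z')^{2i}\\
-2(1-p)^{j-i}\bigl((1+z')^i-1\bigr)=1+2ip+o(p).
\end{multline*}
Thus $F_{j,i}(p)\ge2ip\log(1/\rho)+o(p)$. The inequality $\rho(1-\rho)\le1/4$ gives $\log(1/\rho)\ge2-x$. Up to a factor $1+o(1)$, the ratio is therefore at most
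$$
\frac{j(n-j)}{2p(2-x)}=\frac{4n^3}{27\ln2}\cdot\frac{x(3/2-x)}{2-x}.
$$
The last fraction is at most $1/2$, because $(x-1)^2\ge0$. This proves~\eqref{eq:phi2}.
\end{proof}

\end{document}
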